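\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\attr}{\mathbf{a}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\SET}{\mathscr{L}}

\title{A Short Proof of the Critical Rate Theorem\\ for Nonautonomous Saddle Node Bifurcations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beekmann and Lux-Gottschalk studied the saddle node normal form $\dot x=\lambda-g(\kappa t)-x^2$ with $\lambda>0$, $x(0)>0$ and a bounded, integrable forcing $g$. They proved that if the solution tips at some rate $\kappa$, then a unique critical rate separates tipping from recovery. We give a short proof that uses only the basic theory of initial value problems. One lemma shows that both tipping and recovery are detected in finite time, by comparing the solution with the integral of the remaining forcing. A second lemma compares two rates by a linear differential inequality. The proof covers every integrable $g$ and every $x(0)\ge0$, while for each $x(0)\in(-\sqrt\lambda,0)$ there is a forcing with at least two critical rates. The equivalence of the associated $L^2$ optimal control problem with an unconstrained problem follows in a few more lines.
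\end{abstract}

\section{Introduction}

A forcing may push a system past a saddle node bifurcation without making it tip, provided that the overshoot is brief \cite{RKS}. It is natural to ask whether a single threshold separates the safe rates of a given forcing from the unsafe ones. For the normal form with a positive initial value, Beekmann and Lux-Gottschalk \cite[Cor.~3.13]{BL} proved that this is so. This is the main theorem of their paper. It defines a rate function, with which they remove the constraints from an optimal control problem.

Their proof, the only one we know of, has four parts. The first is the classification of the dynamics into Cases A, B and C, taken from the theory of concave equations of Longo, N\'u\~nez, Obaya and Rasmussen \cite{LNOR,LNO1,LNO2}. The second is the openness of Cases A and C. It rests on the continuity of a nonautonomous bifurcation value \cite{LNO1} and an Arzel\`a--Ascoli argument \cite[Thm.~3.8, Lem.~3.9]{BL}. The third is a case analysis for large rates \cite[Thm.~3.10]{BL}. The fourth is monotonicity in the rate, obtained through a second order linear equation, a Pr\"ufer transformation and a barrier for the Pr\"ufer angle \cite[Thm.~3.11]{BL}.

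In this paper, one elementary lemma replaces the first three parts, including the imported theory. Around the unstable equilibrium we place a band whose half-width at time $t$ is the $L^1$ norm of the forcing still to come. A solution below the band tips. Once the band is narrow, a solution above it recovers. Any other solution is squeezed onto the unstable equilibrium. The fourth part then reduces to subtracting two scalar equations.

Several ideas come from earlier work. For nonnegative forcing and initial values between the equilibria, our recovery criterion at time zero is \cite[Thm.~3.10(ii)]{BL}. It is related to forward basin stability \cite{APW} and to Zhang's use of the arclength of a forcing \cite{Zhang}. Other sufficient criteria for tracking and tipping are given in \cite{LNO2}. Trapping a solution between two open sets of escaping ones is the classical shooting method of Wa\.zewski, and the band resembles a narrowing antifunnel \cite{HW}. A connectedness argument is also used in \cite{BL}. Our comparison of rates is the Riccati form of Sturm's comparison argument \cite[Ch.~XI]{Hartman}, and the quantity we compare is the cotangent of the Pr\"ufer angle in \cite{BL}. The main saving comes from applying the recovery criterion at \emph{all} times and pairing it with a tipping criterion. Together, the two sufficient conditions are also necessary.

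Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} proves the critical rate theorem and shows that its assumption on the initial value is sharp. Section~\ref{sec:control} deduces the reformulation of the control problem. The Appendix derives from the same lemma the description of the three cases by attractors, repellers and hyperbolicity, so that our statement contains that of \cite{BL} without any appeal to the general theory.

\subsection*{Notation}
\begin{itemize}
\item $\lambda>0$ is fixed, $\omega:=\sqrt\lambda$ and $\R^+:=[0,\infty)$.
\item $\|\cdot\|_p$ is the norm of $L^p(\R^+)$, and $\SET:=L^1(\R^+)\cap L^\infty(\R^+)$.
\item Solutions are maximal and locally absolutely continuous. Differential equations and inequalities hold almost everywhere.
\end{itemize}

\section{Problem setup}\label{sec:setup}

For an integrable forcing $h$, consider
\begin{equation}\label{eq:h}
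\dot x=\lambda-h(t)-x^2 .
\end{equation}
We use the following standard facts. Initial value problems have unique maximal solutions, and a solution continues as long as it stays bounded. If a solution exists on a compact interval, then so do the solutions with nearby initial value and $L^1$-nearby forcing, and their values depend continuously on these data. (The substitution $y=x+\int_0^th$ reduces this to the classical case of a continuous right hand side that is locally Lipschitz in $y$; see \cite[Ch.~II]{Hartman}.) Since $\dot x\le\lambda+|h|$, a solution can cease to exist in forward time only by tending to $-\infty$.

We say that a solution $x$ is in
\begin{itemize}
\item \textbf{Case A} (recovery) if $x(t)\to\omega$ as $t\to\infty$;
\item \textbf{Case B} (critical) if $x(t)\to-\omega$ as $t\to\infty$;
\item \textbf{Case C} (tipping) if $x(t)\to-\infty$ in finite forward time.
\end{itemize}
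Given $g\in L^1(\R^+)$, $\mu\in\R$ and a rate $\kappa>0$, let $x_\kappa$ be the solution of
\begin{equation}\label{eq:rate}
\dot x_\kappa=\lambda-g(\kappa t)-x_\kappa^2,\qquad x_\kappa(0)=\mu .
\end{equation}

In \cite{BL} the problem is posed on the whole line, with a fixed integrable past forcing $\alpha$:
\begin{equation}\label{eq:line}
\dot x=\lambda-h(t;\kappa)-x^2,\qquad
h(t;\kappa)=\begin{cases}\alpha(t),&t<0,\\ g(\kappa t),&t\ge0.\end{cases}
\end{equation}
The case of \eqref{eq:line} is that of its pullback attractor $\attr$, the unique solution that tends to $\omega$ as $t\to-\infty$ (see Proposition~\ref{pro:line}). The value $\attr(0)$, assumed to exist, does not depend on $\kappa$. For $t\ge0$ we thus have $\attr=x_\kappa$ with $\mu=\attr(0)$, and it suffices to study \eqref{eq:rate}.

\section{Nonautonomous saddle node bifurcation}\label{sec:main}

We first decide the case of a solution for a fixed forcing, and then vary the rate.

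\subsection{Finite time criteria for the three cases}

\begin{lemma}\label{lem:band}
Let $h$ be integrable, let $\tau(t):=\int_t^\infty|h(s)|\dd s$, and let $x$ solve \eqref{eq:h}.
\begin{enumerate}
\item[(i)] If $\min\{x(T),\omega\}>-\omega+\tau(T)$ for some $T$, then $x$ is in Case A.
\item[(ii)] If $x(T)<-\omega-\tau(T)$ for some $T$, then $x$ is in Case C.
\item[(iii)] If neither inequality ever holds, then $x$ is in Case B.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\ell:=\min\{x(T),\omega\}$ and choose $\delta>0$ with $-\omega+\delta<\ell-\tau(T)$. In the strip $|x|\le\omega$ we have $\dot x\ge-|h|$. So after time $T$, the solution loses at most $\tau(T)$ during any stay in this strip, which is too little to descend from $\ell$ to $-\omega+\delta$. Hence $x$ exists and satisfies $x+\omega>\delta$ on $[T,\infty)$. The function $v:=x-\omega$ solves $\dot v=-(x+\omega)v-h$, and variation of constants gives
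\[
|v(t)|\le e^{-\delta(t-s)}|v(s)|+\tau(s),\qquad T\le s\le t .
\]
Letting $t\to\infty$ and then $s\to\infty$ shows that $v\to0$.

(ii) Put $q:=x+\tau$, so that $q(T)<-\omega$. While $q<-\omega$, we have $x\le q<0$ and therefore
\[
\dot q\le\lambda-x^2\le\lambda-q^2<0 .
\]
Thus $q$ decreases from time $T$ on, and $\frac{\mathrm d}{\mathrm dt}(1/q)\ge1-\lambda/q(T)^2>0$. As $1/q$ stays negative, the solution exists only for a finite time.

(iii) We have $x\ge-\omega-\tau$ throughout, so $x$ exists for all large $t$. Once $\tau(t)<2\omega$, the failure of the inequality in (i) means that $x(t)\le-\omega+\tau(t)$. Since $\tau(t)\to0$, we get $x(t)\to-\omega$.
\end{proof}

Fix $\mu\in\R$. By Lemma~\ref{lem:band}, the space $L^1(\R^+)$ is the disjoint union of the sets $\mathscr A,\mathscr B,\mathscr C$ of forcings $h$ for which the solution with $x(0)=\mu$ is in Case A, B, C, respectively.

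\begin{corollary}\label{cor:open}
The sets $\mathscr A$ and $\mathscr C$ are open. Hence every continuous path in $L^1(\R^+)$ that starts in $\mathscr C$ and ends outside $\mathscr C$ meets $\mathscr B$.
\end{corollary}

\begin{proof}
The hypotheses in Lemma~\ref{lem:band} are exhaustive and the conclusions exclude each other, so all three implications are equivalences. For fixed $T$, the strict inequalities in (i) and (ii) persist under small changes of $h$, because $x(T)$ and $\tau(T)$ depend continuously on $h$. The last claim holds because intervals are connected.
\end{proof}

\subsection{The critical rate and the rate function $\K$}

\begin{lemma}\label{lem:compare}
Let $g\in L^1(\R^+)$, $\mu\ge0$ and $0<\kappa<\nu$. If $x_\kappa$ is in Case A or B, then $x_\nu$ is in Case A.
\end{lemma}

\begin{proof}
The function $z_\kappa(s):=\kappa\,x_\kappa(s/\kappa)$ solves
\[
z_\kappa'=\lambda-g(s)-z_\kappa^2/\kappa^2,\qquad z_\kappa(0)=\kappa\mu,
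\]
and likewise for $\nu$. The forcing cancels in the difference $d:=z_\nu-z_\kappa$:
\[
d'=\frac{z_\kappa^2}{\kappa^2}-\frac{z_\nu^2}{\nu^2}\ \ge\ -\frac{z_\kappa+z_\nu}{\nu^2}\,d,
\qquad d(0)=(\nu-\kappa)\mu\ge0 .
\]
An integrating factor gives $d\ge0$. So, for as long as $x_\nu$ exists,
\[
x_\nu(t)\ge\frac\kappa\nu\,x_\kappa\Big(\frac{\nu t}\kappa\Big).
\]
The right hand side is continuous on $\R^+$, and its limit $\pm\kappa\omega/\nu$ is greater than $-\omega$. This excludes Cases B and C for $x_\nu$, and Lemma~\ref{lem:band} leaves only Case A.
\end{proof}

\begin{theorem}[Unique critical rate]\label{thm:main}
Let $g\in L^1(\R^+)$ and $\mu\ge0$, and suppose that $x_{\kappa_1}$ is in Case C for some $\kappa_1>0$. Then there is a unique $\bar\kappa>\kappa_1$ such that
\begin{itemize}
\item $x_\kappa$ is in Case A for $\kappa>\bar\kappa$;
\item $x_\kappa$ is in Case B for $\kappa=\bar\kappa$;
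\item $x_\kappa$ is in Case C for $0<\kappa<\bar\kappa$.
\end{itemize}
Moreover, $\bar\kappa\le\kappa_2:=\|g\|_1/(\omega+\min\{\mu,\omega\})$. In particular, the same statement holds for \eqref{eq:line} whenever $\attr(0)\ge0$.
\end{theorem}

\begin{proof}
We have $\|g(\kappa\,\cdot)\|_1=\|g\|_1/\kappa$. So Lemma~\ref{lem:band}(i) with $T=0$ gives Case A for all $\kappa>\kappa_2$. The path $\kappa\mapsto g(\kappa\,\cdot)$ is continuous in $L^1(\R^+)$: this is clear for continuous $g$ of compact support, and follows in general by density and the norm identity. By Corollary~\ref{cor:open}, some rate $\bar\kappa\le\kappa_2$ gives Case B.

By Lemma~\ref{lem:compare}, every larger rate gives Case A. Every smaller rate gives Case C, since otherwise the same lemma would put $x_{\bar\kappa}$ in Case A. It follows that $\bar\kappa$ is unique and that $\bar\kappa>\kappa_1$.
\end{proof}

This contains \cite[Cor.~3.13]{BL}, where the forcings are also bounded and $\attr(0)>0$. As in \cite{BL}, it leads to the following definition.

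\begin{definition}\label{def:K}
Fix $\mu\ge0$. The \emph{rate function} is $\K(g):=\bar\kappa$ if $g(\kappa\,\cdot)\in\mathscr C$ for some $\kappa>0$, and $\K(g):=1$ otherwise.
\end{definition}

\begin{remark}[The bound $\mu\ge0$ is sharp]\label{rem:sharp}
The concluding section of \cite{BL} anticipates an extension to $\mu>-\omega$. However, uniqueness can fail for every $\mu\in(-\omega,0)$. The unforced solution starting at such a $\mu$ is $\xi(t)=\omega\tanh(\omega(t-T))$ with $T>0$. Put $m:=-\xi(T/2)>0$, and let $g=\lambda$ on $[T,T+4/m]$ and $g=0$ elsewhere. While this forcing acts, the equation is $\dot x=-x^2$.
\begin{itemize}
\item For $\kappa=1$, the solution reaches $0$ at time $T$, rests there until the forcing ends, and then tends to $\omega$. This is Case A.
\item For $\kappa=2$, the forcing starts when $x=-m$ and lasts for a time $2/m$. The solution blows up after a time $1/m$. This is Case C.
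\item For large $\kappa$, Lemma~\ref{lem:band}(i), applied at time $0$, gives Case A.
\end{itemize}
By Corollary~\ref{cor:open}, Case B occurs at a rate in $(1,2)$ and at a rate in $(2,\infty)$. The example also fits \eqref{eq:line}: we get $\attr(0)=\mu$ by taking $\alpha=\lambda+1$ on $[\arctan\mu-\arctan\omega,0)$ and $\alpha=0$ before.
\end{remark}

\section{Reformulation of the optimal control problem}\label{sec:control}

Let $\mu\ge0$, and let $\alpha\in\SET\cap\mathscr C$ be a forcing on $\R^+$ that causes tipping. A control $u\in\SET$ is \emph{admissible} if the forward solution of $\dot x=\lambda-\alpha+u-x^2$, $x(0)=\mu$, is bounded from below. By Lemma~\ref{lem:band}, this means $\alpha-u\notin\mathscr C$. The two problems of \cite{BL} are
\begin{gather}
\min\big\{\|u\|_2^2:\ u\in\SET\text{ admissible}\big\},\tag{OCP}\label{OCP}\\
\min\big\{\|U(g)\|_2^2:\ g\in\SET\big\},\qquad U(g):=\alpha-g(\K(g)\,\cdot).\tag{RCP}\label{RCP}
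\end{gather}
The proof of their equivalence in \cite[Sec.~4.1]{BL} uses the existence of an optimal control and the persistence of hyperbolic solutions. Corollary~\ref{cor:open} makes both unnecessary.

\begin{theorem}[Equivalence of problems]
Let $\mu\ge0$ and $\alpha\in\SET\cap\mathscr C$. A function $g^*\in\SET$ solves \eqref{RCP} if and only if $U(g^*)$ solves \eqref{OCP}. Every solution $u^*$ of \eqref{OCP} arises in this way, with $g^*=\alpha-u^*$.
\end{theorem}

\begin{proof}
By Definition~\ref{def:K}, every $U(g)$ is admissible. Conversely, let $u$ be admissible. The segment $\alpha-\theta u$, $0\le\theta\le1$, starts in $\mathscr C$ and ends outside it. So $g:=\alpha-\theta u\in\mathscr B$ for some $\theta\in(0,1]$. Under either clause of Definition~\ref{def:K} we have $\K(g)=1$. Hence $U(g)=\theta u$, which costs no more than $u$. The two infima therefore agree, and the equivalence follows. If $u$ is optimal, then $\theta=1$ because $u\ne0$, and so $u=U(\alpha-u)$.
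\end{proof}

\section{Conclusion and outlook}

For integrable forcing and $\mu\ge0$, the critical rate theorem follows from two lemmas on scalar differential inequalities. The first gives the classification, the openness of Cases A and C, and recovery at large rates. The second orders the cases by rate. The sign of $\mu$ enters the second lemma only through $d(0)\ge0$. By Remark~\ref{rem:sharp}, an extension of the rate function to $\mu\in(-\omega,0)$ will have to choose among several critical rates.

\section{Appendix}

In \cite[Thm.~3.5]{BL}, the attractor $\attr$ is introduced as the largest solution that is bounded in backward time, and each case comes with a description of the phase portrait. We check that these agree with the definitions in Section~\ref{sec:setup}. For bounded forcings the result is known \cite{LNO2,BL}.

A bounded solution $b:\R\to\R$ of \eqref{eq:h} is \emph{hyperbolic} if there are $K\ge1$ and $\beta>0$ such that
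\begin{equation}\label{eq:hyp}
\exp\Big(-2\int_s^tb(r)\dd r\Big)\le Ke^{-\beta|t-s|}
\end{equation}
holds for all $t\ge s$ (\emph{attractive}) or for all $t\le s$ (\emph{repulsive}). A solution is \emph{global} if it is defined on $\R$.

\begin{proposition}\label{pro:line}
Consider \eqref{eq:h} with $h\in L^1(\R)$.
\begin{enumerate}
\item[(i)] Exactly one solution $\rep$ tends to $-\omega$ as $t\to\infty$. Solutions above it are in Case A, and solutions below it are in Case C.
\item[(ii)] Exactly one solution $\attr$ tends to $\omega$ as $t\to-\infty$. Solutions below it tend to $-\omega$ as $t\to-\infty$, and solutions above it tend to $+\infty$ in finite backward time.
\item[(iii)] If $\attr$ is in Case A, then $\rep<\attr$ are global, with $\attr(\pm\infty)=\omega$ and $\rep(\pm\infty)=-\omega$. They are the only hyperbolic solutions, $\attr$ being attractive and $\rep$ repulsive.

If $\attr$ is in Case B, then $\attr=\rep$ is the only global solution, and it is bounded but not hyperbolic.

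If $\attr$ is in Case C, then no solution is global, and $\rep$ tends to $+\infty$ in finite backward time.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $T$ with $\tau(T)<2\omega$. As in Corollary~\ref{cor:open}, the values $x(T)$ leading to Cases A and C form disjoint open sets. By Lemma~\ref{lem:band}, they contain $\omega$ and $-3\omega$, respectively, so some value leads to Case B. If $x_1,x_2$ are both in Case B, their difference $d$ tends to $0$ and solves $\dot d=-(x_1+x_2)d$. Then $|d|$ is eventually nondecreasing, so $d=0$. The rest follows from Lemma~\ref{lem:band}, because solutions do not cross.

(ii) The map $x(t)\mapsto-x(-t)$ takes solutions for $h(t)$ to solutions for $h(-t)$. Apply (i).

(iii) By Lemma~\ref{lem:band} and this symmetry, a global solution $b$ has limits $b(\pm\infty)\in\{-\omega,\omega\}$. If both equal $\omega$, then $2b\ge\omega$ outside a compact interval, and \eqref{eq:hyp} holds for $t\ge s$ with $\beta=\omega$. If one equals $-\omega$, the left side of \eqref{eq:hyp} is unbounded on $\{t\ge s\}$. So $b$ is attractive exactly when both limits are $\omega$. By symmetry, it is repulsive exactly when both are $-\omega$. In particular, only $\attr$ and $\rep$ can be hyperbolic.

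In Case A, $\rep$ lies below $\attr$, so by (ii) it is global with $\rep(-\infty)=-\omega$. In Case B, (i) gives $\attr=\rep$. The two limits of this solution differ, and every other solution blows up in one time direction by (i) and (ii). In Case C, a global solution would lie below $\attr$ by (ii), which is impossible since $\attr$ tends to $-\infty$ in finite time. In particular, $\rep$ ceases to exist in backward time, and it can do so only by tending to $+\infty$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{RKS} P.~Ritchie, \"O.~Karabacak and J.~Sieber, \emph{Inverse-square law between time and amplitude for crossing tipping thresholds}, Proc. R. Soc. A 475 (2019). arXiv:1709.02645.

\bibitem{BL} C.~Beekmann and K.~Lux-Gottschalk, \emph{Optimal control of nonautonomous saddle node bifurcations}, arXiv:2607.10217 (2026).

\bibitem{LNOR} I.~P.~Longo, C.~N\'u\~nez, R.~Obaya and M.~Rasmussen, \emph{Rate-induced tipping and saddle-node bifurcation for quadratic differential equations with nonautonomous asymptotic dynamics}, SIAM J. Appl. Dyn. Syst. 20 (2021), 500--540.

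\bibitem{LNO1} I.~P.~Longo, C.~N\'u\~nez and R.~Obaya, \emph{Critical transitions in piecewise uniformly continuous concave quadratic ordinary differential equations}, arXiv:2110.10145.

\bibitem{LNO2} I.~P.~Longo, C.~N\'u\~nez and R.~Obaya, \emph{Critical transitions for scalar nonautonomous systems with concave nonlinearities: some rigorous estimates}, arXiv:2304.06417.

\bibitem{APW} P.~Ashwin, C.~Perryman and S.~Wieczorek, \emph{Parameter shifts for nonautonomous systems in low dimension: bifurcation- and rate-induced tipping}, Nonlinearity 30 (2017). arXiv:1506.07734.

\bibitem{Zhang} G.~Z.~Zhang, \emph{An application of optimal control theory to R-tipping}, arXiv:2312.10906.

\bibitem{HW} J.~H.~Hubbard and B.~H.~West, \emph{Differential Equations: A Dynamical Systems Approach. Part I: Ordinary Differential Equations}, Springer, 1991.

\bibitem{Hartman} P.~Hartman, \emph{Ordinary Differential Equations}, Wiley, 1964.

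\end{thebibliography}

\end{document}
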